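# An Ω(n^ω log(1/ε)) Lower Bound for Convex Quadratic Programming Interior Point Algorithms That Keep an Exact Inverse in O(n²) Storage

Claude

*Autonomous unpublished manuscript*

**Abstract** - The $O(n^3L)$ algorithm of Monteiro and Adler keeps the inverse of $Q+D$, where $Q$ is the Hessian of the objective and $D$ is a diagonal matrix that lags behind the iterate. We bound what can be gained by replacing its rank-one updates with any other exact arithmetic. Consider an algorithm that moves along segments in a fixed wide neighborhood of the central path, uses $O(n^2)$ storage, and keeps the exact inverse of $Q+D$ with most entries of $D$ accurate to a constant factor. For large $n$, we give problems with generic real $Q$ on which it needs $\Omega(n^\omega\log(1/\varepsilon))$ operations to bring the duality gap from a constant down to a small $\varepsilon$. Here $\omega$ is the exponent of matrix multiplication. The bound uses no conjecture, allows unlimited preprocessing, and has the best possible exponent for the task of keeping the inverse. For integer data it gives $\Omega(n^\omega L)$, provided the instructions of the updating routine do not depend on $Q$.

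**Key Words** - Interior-point methods, Convex Quadratic Programming, Lower bounds, Inverse maintenance, Border rank, Time-space tradeoffs.

## 1. Introduction

Monteiro and Adler [18] solve convex Quadratic Programming (QP) problems in $O(\sqrt nL)$ iterations and $O(n^3L)$ arithmetic operations. Following Karmarkar [15], they avoid inverting a matrix at each iteration. They store $(Q+D)^{-1}$ and correct it when an entry of the diagonal matrix $D$ has become too inaccurate. For real data, each halving of the duality gap then costs $O(n^3)$ operations on average.

Much later work improves this part of the method. For Linear Programming (LP), Anstreicher [4] saved a factor $\ln n$ by tolerating larger errors in the scaling. Cohen, Lee and Song [12] and van den Brand [7] grouped the corrections and reached the current matrix multiplication time per digit of accuracy. Gu, Song and Zhang [14] obtained a bound of the same kind for QP.

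One inversion is as hard as one matrix multiplication [10, Chapter 16]. It does not follow that $T$ inversions along the central path are $T$ times as hard, because all the matrices have the same off-diagonal part. An algorithm could diagonalize $Q$ in advance or reuse earlier inverses. With enough storage, sharing of this kind does work, as we explain in section 6.

The earlier lower bounds known to us leave this question open. The examples of Allamigeon, Benchimol, Gaubert and Joswig [2] and of Allamigeon, Gaubert and Vandame [3] bound the number of iterations. For dynamic matrix inversion, Frandsen, Hansen and Miltersen [13] proved a bound of $\Omega(n)$ per update or query, and the stronger bounds of van den Brand, Nanongkai and Saranurak [8] rest on conjectures. Time-space tradeoffs such as those of Abrahamson [1] say nothing once the storage can hold the input.

We show that $O(n^2)$ storage permits essentially no sharing. For almost every $Q$, producing $T$ exact inverses $(Q+D_t)^{-1}$ takes $\Omega(Tn^\omega)$ operations, if the $D_t$ differ pairwise in half of their positions and $n$ and $T$ exceed suitable constants. This holds for every choice of the $D_t$ and every initial content of the storage. Theorem 4.5 also treats somewhat larger storage and smaller changes. We then show that path following cannot avoid a new inverse for every few digits of accuracy. Thus, for algorithms that keep the inverse as [18] does, the exponent 3 cannot be lowered below $\omega$. The result concerns this class of algorithms and is not a lower bound for QP itself.

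The proof borrows several ideas. Cutting a computation into stretches is standard in time-space tradeoffs. The passage to second order terms is due to Strassen [20], and Bürgisser, Karpinski and Lickteig [11] used differentiation to relate other problems to matrix multiplication. The use of Borel's fixed point theorem on restrictions of a tensor comes from Landsberg and Michałek [17]. We use it here to remove the effect of the stored numbers.

Section 2 collects the background, and section 3 defines the class of algorithms. Section 4 bounds the cost of a sequence of inverses. Section 5 applies that bound to path following, and section 6 discusses its sharpness and scope.

## 2. Theoretical Background

We consider the problem

$$(P)\qquad \min\ c^Tx+\tfrac12x^TQx\quad\text{s.t. } Ax=b,\ x\ge0,$$

where $Q$ is a symmetric positive semi-definite $n\times n$ matrix and $A$ has full row rank. The equations may be absent. As in [18], let

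$$W=\{w=(x,y,z): Ax=b,\ -Qx+A^Ty+z=c,\ x>0,\ z>0\}.$$

The duality gap at $w\in W$ is $g(w)=x^Tz$. For $0<\eta\le1$, the wide neighborhood of the central path is

$$N(\eta)=\{w\in W: x_iz_i\ge\eta\, g(w)/n\ \text{ for all } i\}.$$

The *rank* of a complex trilinear form is the least number of terms needed to write it as a sum of products of three linear forms, one in each argument. Its *border rank* is the least $R$ such that it lies in the Zariski closure of the forms of rank at most $R$. Neither increases when the arguments are restricted to subspaces. Let $R(d,e)$ be the border rank of

$$\sum_{i,j=1}^d\ \sum_{l=1}^e\Lambda_{ij}X_{il}Y_{lj},$$

the form that describes the product of a $d\times e$ and an $e\times d$ matrix. We use two classical results.

**Proposition 2.1** (Bini [5]; see [10, Chapter 15]): *$R(d,d)\ge d^\omega$.*

**Proposition 2.2** (Borel [6, Theorem 10.4]): *A connected solvable linear algebraic group acting on a non-empty complex projective variety has a fixed point.*

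Call $Q$ *generic* if its entries $q_{ij}$, $i\le j$, are algebraically independent over the rationals. The symmetric matrices that are not generic form a set of measure zero. Let $\mathcal S$ be the space of complex symmetric $n\times n$ matrices. Genericity allows us to differentiate numbers with respect to $Q$.

**Proposition 2.3:** *Let $Q$ be generic. One can assign to each complex number $f$ a linear form $f'$ and a quadratic form $f''$ on $\mathcal S$ so that the following hold.*

*(a) Both assignments are additive, and*

$$(fh)'=fh'+hf',\qquad (fh)''=fh''+hf''+2f'h'.\tag{2.1}$$

*(b) If $f$ is an algebraic number, then $f'=0$ and $f''=0$.*

*(c) For all $E\in\mathcal S$, $q_{ij}'(E)=E_{ij}$ and $q_{ij}''(E)=0$.*

**Proof:** Extend the $q_{ij}$ to a transcendence basis of $\mathbb C$ over $\mathbb Q$. In characteristic zero, derivations extend to algebraic extensions. Hence the partial derivatives with respect to the $q_{ij}$ extend to derivations $\partial_{ij}$ of $\mathbb C$. Set

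$$f'(E)=\sum_{i\le j}E_{ij}\,\partial_{ij}f,\qquad f''(E)=\sum_{i\le j}\sum_{k\le l}E_{ij}E_{kl}\,\partial_{ij}\partial_{kl}f.$$

The product rule gives (a). Every derivation vanishes on algebraic numbers, which gives (b). Statement (c) is immediate. □

We apply this notation to matrices entry by entry. If $G=K^{-1}$, then (2.1) applied to $KG=I$ yields

$$G'=-GK'G,\qquad G''=2GK'GK'G-GK''G.\tag{2.2}$$

## 3. The Class of Algorithms

A *computation with storage $S$* has at most $S$ registers, each holding one number. Their initial contents are arbitrary and may depend on the data in any way. An instruction writes into a register a copy, sum, difference, product, quotient or square root of its operands. An operand is a register, an entry of $Q$, or an algebraic number.

The *cost* is the number of products, quotients and square roots. The sequence of instructions may depend on the data in any way, so comparisons and branching are free.

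A matrix is *available* at a given moment if there is a list of at most $n^{3/2}$ auxiliary numbers with the following property. Each entry of the matrix is a linear combination of $1$, the entries of $Q$ and the current register contents, with coefficients in the field generated by the list.

A stored matrix is available. For large $n$, so is a matrix obtained from a stored one by diagonal scalings and a correction of rank at most $\sqrt n/3$, even if these are never carried out.

**Definition 3.1:** Let $0<\eta\le1$ and $\kappa\ge1$. A *run* on $(P)$ consists of points $w^0,\dots,w^K$ and a computation such that the following hold for every $j<K$.

(a) The segment from $w^j$ to $w^{j+1}$ lies in $N(\eta)$.

(b) The matrix $(Q+D^j)^{-1}$ is available at some moment, where the *scaling* $D^j$ is a positive diagonal matrix with

$$\kappa^{-1}\,z^j_i/x^j_i\ \le\ D^j_{ii}\ \le\ \kappa\, z^j_i/x^j_i\tag{3.1}$$

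for all but at most $n/8$ indices $i$.

The definition does not prescribe the directions, the step lengths, the times at which the scaling changes, or the way the inverse is obtained.

Algorithm 3.1 of [18], with its updating scheme 4.9 and procedure 4.11, produces runs with $\eta=1/4$, $\kappa=2$ and $S=O(n^2)$. Indeed, by corollary 4.4 of that paper, the products $x_iz_i$ at an iterate lie in $[0.9\mu,1.1\mu]$, and a step multiplies each $x_i$ and $z_i$ by a factor in $[0.72,1.28]$. This gives (a). The procedure stores $(Q+D)^{-1}$ with $D_{ii}=\bar z_i/\bar x_i$, where $\bar x$ and $\bar z$ have relative error at most $0.1$. This gives (b).

## 4. Lower Bound Results

Throughout this section $Q$ is generic and all vector spaces are complex. The $D_t$ are diagonal matrices with $Q+D_t$ nonsingular, and $G_t=(Q+D_t)^{-1}$.

We first describe what a short stretch of computation can produce.

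**Lemma 4.1:** *Suppose that each of $G_1,\dots,G_k$ is available at some moment of a stretch of computation with storage $S$ and cost $R$. Let $a=k(n^{3/2}+n)$. Then there are*

- *a subspace $\mathcal N\subseteq\mathcal S$ of codimension at most $a$,*
- *a space $\mathcal A$ of quadratic forms on $\mathcal N$ of dimension at most $S+a$,*
- *a space $\mathcal P$ spanned by at most $R$ products of two linear forms on $\mathcal N$,*

*such that every entry of every $EG_tE$, as a function of $E\in\mathcal N$, lies in $\mathcal A+\mathcal P$.*

**Proof:** Collect the $k$ auxiliary lists and the diagonal entries of the $D_t$. This gives at most $a$ numbers $u$. Let $\mathcal N$ be the common kernel of their forms $u'$, and restrict all forms to $\mathcal N$.

Let $\mathcal A$ be spanned by the forms $u''$ and by the forms $f''$ of the numbers $f$ held in the registers when the stretch begins. Let $\mathcal P$ be spanned by one product for each charged instruction:

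$$f_1'f_2'\ \text{ for } h=f_1f_2,\qquad h'f_2'\ \text{ for } h=f_1/f_2,\qquad (h')^2\ \text{ for } h=\sqrt{f_1}.$$

Apply (2.1) to $h=f_1f_2$, $f_1=hf_2$ and $f_1=h^2$ respectively. By induction, $h''\in\mathcal A+\mathcal P$ for every number $h$ held during the stretch. (A square root equal to zero has $h''=0$.)

By (2.1), the numbers $\phi$ with $\phi'=0$ on $\mathcal N$ and $\phi''\in\mathcal A$ form a field. This field contains all the $u$. For such $\phi$ we have $(\phi h)''=\phi h''+h\phi''$. Availability therefore implies that all entries of $G_t''$ lie in $\mathcal A+\mathcal P$.

On $\mathcal N$ we have $(Q+D_t)'=E$ and $(Q+D_t)''=D_t''$. Hence (2.2) gives

$$2EG_tE=(Q+D_t)\,G_t''\,(Q+D_t)+D_t''.$$

The entries of $D_t''$ lie in $\mathcal A$, and the lemma follows. □

Next we show that the $G_t$ are far from linearly dependent, even if the $D_t$ were chosen with knowledge of $Q$. The last step of the proof is a familiar fact about locally linearly dependent operators (see [9]).

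**Lemma 4.2:** *Suppose that any two of $D_1,\dots,D_k$ differ in at least $r\le n$ positions. Let $\nu=\lceil\sqrt{2k(n+1)}\,\rceil$. Then for every non-zero $\alpha\in\mathbb C^k$, the matrix $M=\sum_t\alpha_tG_t$ has rank at least $r-k^2\nu$.*

**Proof:** Let $\alpha$ have $j$ non-zero entries, say the first $j$. We prove by induction on $j$ that $\operatorname{rank}M\ge r-(j-1)k\nu$.

If $j=1$, then $M$ is nonsingular. If $j=2$ and $\alpha_1+\alpha_2=0$, then $M=\alpha_1G_1(D_2-D_1)G_2$ has rank at least $r$. In every other case, the symmetric matrix of order $j-1$ given by

$$C_{st}=\alpha_s\delta_{st}+\alpha_s\alpha_t/\alpha_j$$

is non-zero.

Let $\mathcal E\subseteq\mathcal S$ be the common kernel of the forms $f'$, where $f$ ranges over the $\alpha_t$ and the diagonal entries of the $D_t$. Its codimension is at most $k(n+1)$. By (2.2), $M'(E)=-\sum_t\alpha_tG_tEG_t$ for $E\in\mathcal E$.

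Let $u,v\in\ker M$. Differentiating $Mv=0$ and multiplying by $u^T$ gives $u^TM'v=0$. Moreover, $\alpha_jG_ju=-\sum_{t<j}\alpha_tG_tu$, and likewise for $v$. Therefore

$$\sum_{s,t<j}C_{st}\,(G_su)^TE\,(G_tv)=0\qquad(E\in\mathcal E,\ \ u,v\in\ker M).\tag{4.1}$$

Choose $u_1,\dots,u_l\in\ker M$, with $l\ge0$ as large as possible, so that the $(j-1)l$ vectors $G_tu_i$, $t<j$, are linearly independent. As $E$ ranges over $\mathcal S$, the Gram matrix of these vectors with respect to $E$ ranges over all symmetric matrices.

In particular, it takes the value $\tilde C\otimes F$, where $\tilde C$ is symmetric with $\sum C_{st}\tilde C_{st}=1$ and $F$ is any symmetric $l\times l$ matrix. Thus the left side of (4.1), evaluated on the pairs $(u_i,u_{i'})$, maps $\mathcal S$ onto the symmetric $l\times l$ matrices. This map vanishes on $\mathcal E$. Hence $l(l+1)/2\le k(n+1)$, and so $l<\nu$.

Let $\mathcal L$ be the span of the vectors $G_tu_i$, $t<j$. Then $\dim\mathcal L\le(j-1)(\nu-1)$. By the maximality of $l$, the closed set

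$$\Big\{([\theta],u)\in\mathbb P^{j-2}\times\ker M:\ \sum_{t<j}\theta_tG_tu\in\mathcal L\Big\}$$

projects onto $\ker M$. Its dimension is thus at least $\dim\ker M$. It follows that the fiber over some $[\theta]$, which is a linear space, has dimension at least $\dim\ker M-(j-2)$. The matrix $\sum_{t<j}\theta_tG_t$ maps that space into $\mathcal L$, so

$$\operatorname{rank}\sum_{t<j}\theta_tG_t\ \le\ \operatorname{rank}M+(j-2)+\dim\mathcal L\ \le\ \operatorname{rank}M+k\nu.$$

The induction hypothesis applies to $\theta$ and completes the proof. □

**Lemma 4.3:** *Suppose that $\sum_t\alpha_tG_t$ has rank at least $\rho\ge1$ for all non-zero $\alpha\in\mathbb C^k$, and let $\rho+k\le p\le n$. Then there is a subspace $H\subseteq\mathbb C^n$ of dimension $p$ on which all these symmetric bilinear forms still have rank at least $\rho$.*

**Proof:** We lower the dimension one step at a time. Suppose that $H$ has the rank property and $\dim H>\rho+k$. Regard each form as a map from $H$ to its dual space. The images of those forms that have rank at most $\rho+1$ cover a set of dimension at most $(k-1)+(\rho+1)<\dim H$. Choose a non-zero functional $\lambda$ outside this set.

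If a form has rank at most $\rho+1$, then $\lambda$ does not vanish on its kernel, so restriction to $\ker\lambda$ preserves its rank. Every other form loses at most 2 in rank. Hence $\ker\lambda$ has the rank property. □

The space $\mathcal A$ of lemma 4.1 represents what the algorithm remembers. The following lemma shows that a matrix multiplication remains to be done, whatever this space is.

**Lemma 4.4:** *Let $M_1,\dots,M_k$ be $p\times p$ matrices such that $\sum_t\alpha_tM_t$ has rank at least $\rho$ for all $\alpha\ne0$. Consider the trilinear form*

$$\tau(X,Y,\Lambda)=\sum_{t=1}^k\ \sum_{i,j=1}^{3d}(\Lambda_t)_{ij}\,(XM_tY)_{ij},$$

*where $X$ is $3d\times p$, $Y$ is $p\times3d$, and $\Lambda=(\Lambda_1,\dots,\Lambda_k)$. Restrict $X$ and $Y$ to subspaces $\mathcal U$ and $\mathcal V$ of codimension at most $a$, and $\Lambda$ to a subspace $\mathcal Z$ of codimension less than $kd^2$. Then the restricted form has border rank at least $R(d,e)$ for every positive integer $e\le\rho-2a/d$.*

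**Proof:** Let $R_0$ be the border rank of the restricted form. Consider all triples of subspaces, with the same dimensions as $\mathcal U,\mathcal V,\mathcal Z$, on which $\tau$ has border rank at most $R_0$. They form a non-empty subset of a product of three Grassmannians. This subset is closed, since on each standard chart the subspaces have bases that depend polynomially on the coordinates.

The form $\tau$ is invariant under

$$X\mapsto B_1X,\qquad Y\mapsto YB_2^T,\qquad\Lambda_t\mapsto B_1^{-T}\Lambda_tB_2^{-1}.$$

The pairs $(B_1,B_2)$ of nonsingular upper triangular matrices form a connected solvable group. By proposition 2.2, we may assume that $\mathcal U,\mathcal V,\mathcal Z$ are invariant under this group.

Invariance under diagonal matrices splits the three spaces as follows.

- $\mathcal U$ consists of all $X$ whose $i$-th row lies in a subspace $U_i\subseteq\mathbb C^p$, for each $i$.
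- $\mathcal V$ consists of all $Y$ whose $j$-th column lies in a subspace $V_j\subseteq\mathbb C^p$, for each $j$.
- $\mathcal Z$ consists of all $\Lambda$ for which $((\Lambda_t)_{ij})_{t\le k}$ lies in a subspace $Z_{ij}\subseteq\mathbb C^k$, for each $i,j$.

Invariance under elementary upper triangular matrices gives, for $i\le i'$ and $j\le j'$,

$$U_i\supseteq U_{i'},\qquad V_j\supseteq V_{j'},\qquad Z_{ij}\subseteq Z_{i'j'}.\tag{4.2}$$

Hence $U_{2d}$ and $V_{2d}$ have codimension at most $a/d$. Also $Z_{dd}\ne0$, since otherwise $Z_{ij}=0$ for all $i,j\le d$ and $\mathcal Z$ would have codimension at least $kd^2$.

Take a non-zero $\alpha\in Z_{dd}$ and put $M=\sum_t\alpha_tM_t$. On $U_{2d}\times V_{2d}$ the bilinear form $M$ has rank at least $\rho-2a/d\ge e$. Choose $u_1,\dots,u_e\in U_{2d}$ and $v_1,\dots,v_e\in V_{2d}$ with $u_l^TMv_{l'}=\delta_{ll'}$.

For $d<i,j\le2d$, let row $i$ of $X$ be $\sum_l\xi_{il}u_l^T$, let column $j$ of $Y$ be $\sum_l\zeta_{lj}v_l$, and let $(\Lambda_t)_{ij}=\alpha_t\lambda_{ij}$. Set all other entries to zero. By (4.2), these arguments lie in $\mathcal U$, $\mathcal V$ and $\mathcal Z$. On them $\tau=\sum_{i,j,l}\lambda_{ij}\xi_{il}\zeta_{lj}$. Therefore $R_0\ge R(d,e)$. □

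We now combine the four lemmas.

**Theorem 4.5:** *Let $Q$ be generic, let $s\ge1$, and let $r$ be an integer with*

$$10^8s^{5/2}\sqrt n\le r\le n/2.\tag{4.3}$$

*Suppose that any two of $D_1,\dots,D_T$ differ in at least $r$ positions. Then a computation with storage $sn^2$ in which each $(Q+D_t)^{-1}$ is available at some moment has cost at least*

$$\frac12\left\lfloor\frac{T}{\lceil600s\rceil}\right\rfloor R\big(\lfloor n/15\rfloor,\lfloor r/2\rfloor\big).$$

**Proof:** Put $S=sn^2$, $k=\lceil600s\rceil$, $d=\lfloor n/15\rfloor$ and $p=n-6d$. Take $a$ and $\nu$ as in lemmas 4.1 and 4.2, and let $\rho=r-k^2\nu$.

By (4.3), $\sqrt n\ge2\cdot10^8s$. Hence $d\ge n/16$ and $a\le2kn^{3/2}\le S$. Since $\nu\le3\sqrt{kn}$ and $k\le601s$,

$$k^2\nu+2a/d\ \le\ 3k^{5/2}\sqrt n+64k\sqrt n\ \le\ 4k^{5/2}\sqrt n\ \le\ r/2.$$

Consequently

$$S+a\le2S<kd^2,\qquad\rho+k\le r\le p,\qquad\rho-2a/d\ge r/2.\tag{4.4}$$

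Select one moment of availability for each inverse, sort these moments, and form $\lfloor T/k\rfloor$ groups of $k$ consecutive ones. The stretches spanned by different groups share no instruction. It therefore suffices to show that the cost $R$ of one such stretch satisfies $2R\ge R(d,\lfloor r/2\rfloor)$.

Let $G_1,\dots,G_k$ be the inverses of one group, and take $\mathcal N,\mathcal A,\mathcal P$ from lemma 4.1. Lemmas 4.2 and 4.3 provide a subspace $H$ of dimension $p$. Let $F$ be a nonsingular $n\times n$ matrix whose last $p$ columns span $H$, and let $M_t$ be the trailing $p\times p$ block of $F^TG_tF$. These matrices satisfy the hypothesis of lemma 4.4.

With blocks of sizes $3d$, $3d$ and $p$, define

$$E(X,Y)=F\begin{pmatrix}0&0&X\\0&0&Y^T\\X^T&Y&0\end{pmatrix}F^T.$$

For $E=E(X,Y)$, the $(1,2)$ block of $F^{-1}(EG_tE)F^{-T}$ equals $XM_tY$. The spaces

$$\mathcal U=\{X:E(X,0)\in\mathcal N\},\qquad\mathcal V=\{Y:E(0,Y)\in\mathcal N\}$$

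have codimension at most $a$. From now on regard $\mathcal A$ and $\mathcal P$ as spaces of quadratic forms on $\mathcal U\oplus\mathcal V$.

By lemma 4.1, $\tau(\cdot,\cdot,\Lambda)\in\mathcal A+\mathcal P$ for every $\Lambda$. The set $\mathcal Z$ of those $\Lambda$ for which this form lies in $\mathcal P$ is thus a subspace of codimension at most $\dim\mathcal A\le S+a$. On $\mathcal U\times\mathcal V\times\mathcal Z$ we can write

$$\tau(X,Y,\Lambda)=\sum_{i=1}^R\chi_i(\Lambda)\,\phi_i(X,Y)\,\psi_i(X,Y)$$

with linear forms $\chi_i,\phi_i,\psi_i$. The left side is bilinear in $X$ and $Y$. We may therefore replace $\phi_i\psi_i$ by its bilinear part

$$\phi_i(X,0)\,\psi_i(0,Y)+\phi_i(0,Y)\,\psi_i(X,0).$$

So the restricted form has rank at most $2R$. Lemma 4.4 and (4.4) give $2R\ge R(d,\lfloor r/2\rfloor)$. □

## 5. Application to Path Following

It remains to show that a run uses many different scalings. In this section the storage is $sn^2$, where

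$$1\le s\le n^{1/5}/3000.$$

For fixed $s$ this holds for all large $n$. We have not tried to optimize the constants. Put

$$\beta=2^{-26}\eta^6,\qquad\Gamma=2^{35}\kappa^2\eta^{-7}.$$

We say that $(P)$ is *settled below $g_0$* if at least $7n/8$ indices $i$ have the following property. There are a number $a_i>0$ and a fixed choice of one of the variables $x_i,z_i$ such that the chosen variable lies in $[a_i/2,2a_i]$ at every point of $W$ with gap at most $g_0$.

**Proposition 5.1:** *Let $(P)$ be settled below $g_0$, let $0<\varepsilon<g_0$, and put $T=\lfloor\log(g_0/\varepsilon)/\log\Gamma\rfloor$. Consider a run with $g(w^K)\le\varepsilon$ such that*

$$\text{for every }\gamma\in(\varepsilon,g_0],\ \text{some iterate has gap in }[\beta\gamma,\gamma].\tag{5.1}$$

*Then there are $T$ scalings of the run that differ pairwise in at least $n/2$ positions. If $Q$ is generic, the cost of the run is at least*

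$$\frac12\left\lfloor\frac T{\lceil600s\rceil}\right\rfloor\Big(\frac n{16}\Big)^{\omega}.\tag{5.2}$$

**Proof:** For $t=1,\dots,T$, apply (5.1) with $\gamma=g_0\Gamma^{1-t}$. The resulting iterates have gap at least $\beta\Gamma\varepsilon>\varepsilon$, so none is the last one and each has a scaling. The gaps of any two of them differ by a factor of at least $\beta\Gamma=512\kappa^2/\eta$.

Fix two of these iterates. Discard the indices that lack the settling property, of which there are at most $n/8$. For each of the two iterates, discard the at most $n/8$ indices that violate (3.1) and the at most $n/16$ indices with $x_iz_i>16g/n$. At least $n/2$ indices remain.

Let $i$ be a remaining index whose chosen variable is $z_i$. Since $z_i/x_i=z_i^2/(x_iz_i)$, at both iterates

$$\frac{na_i^2}{64\kappa g}\ \le\ D_{ii}\ \le\ \frac{4\kappa na_i^2}{\eta g}.$$

The endpoints of this interval have ratio $256\kappa^2/\eta$. The two intervals are therefore disjoint, and the two values of $D_{ii}$ differ. If the chosen variable is $x_i$, the same argument applies to $1/D_{ii}$.

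Our assumption on $s$ implies (4.3) with $r=\lfloor n/2\rfloor$. Since $\lfloor r/2\rfloor\ge\lfloor n/15\rfloor\ge n/16$, theorem 4.5 and proposition 2.1 give (5.2). □

Condition (5.1) excludes very long steps. A quadratic objective can enforce it. Let $J$ be a set of $\lfloor n/8\rfloor$ indices, and consider

$$(P_Q)\qquad\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t. }x\ge0,$$

where $c_i=0$ for $i\in J$, $c_i=1$ for $i\notin J$, and all eigenvalues of $Q$ lie in $[1/2,2]$.

This problem has no strictly complementary solution. Monteiro and Wright [19] showed that such degeneracy prevents superlinear convergence of Newton-type steps. The next lemma is a quantitative version for arbitrary segments. Its interpolation argument is of the kind used in [2] and [16].

**Lemma 5.2:** *Problem $(P_Q)$ is settled below $1/8$. If the segment from $w$ to $\tilde w$ lies in $N(\eta)$ and $g(w)\le1/8$, then $g(\tilde w)\ge\beta g(w)$.*

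**Proof:** Here $z=Qx+c$ and $g=x^TQx+c^Tx$. Hence

$$\|x\|^2\le2g,\qquad\|Qx\|^2\le2g.\tag{5.3}$$

If $g\le1/8$, then $z_i\in[1/2,3/2]$ for all $i\notin J$. This proves the first statement.

Consider a point of $N(\eta)$ with $g\le1/8$. Summing over $J$ gives $\eta g/16\le\sum_{i\in J}x_iz_i\le\|x\|\sqrt{2g}$. Summing over the other indices gives $7\eta g/8\le\frac32c^Tx$. Thus

$$\|x\|^2\ge\eta^2g/512,\qquad c^Tx\ge\eta g/2.\tag{5.4}$$

Now write $g=g(w)$ and $g(\tilde w)=\theta^2g$, where we may assume $0<\theta<1$. Let $\hat w=\theta w+(1-\theta)\tilde w$. By convexity $g(\hat w)\le g$, so (5.4) holds at $\hat w$ as well as at $w$. In particular,

$$g(\hat w)\ge c^T\hat x\ge\theta c^Tx\ge\theta\eta g/2.$$

By (5.3), $\|\hat x\|\le\theta\|x\|+\|\tilde x\|\le2\theta\sqrt{2g}$. Therefore

$$8\theta^2g\ \ge\ \|\hat x\|^2\ \ge\ \eta^2g(\hat w)/512\ \ge\ \eta^3\theta g/1024.$$

So $\theta\ge2^{-13}\eta^3$, that is, $\theta^2\ge\beta$. □

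**Theorem 5.3:** *Let $Q$ be generic, with eigenvalues in $[1/2,2]$, and let $0<\varepsilon<g_0\le1/8$. Every run on $(P_Q)$ with storage $sn^2$, $1\le s\le n^{1/5}/3000$, that starts with gap at least $g_0$ and ends with gap at most $\varepsilon$ has cost at least (5.2). Once $\log(g_0/\varepsilon)\ge\lceil600s\rceil\log\Gamma$, this is*

$$\Omega\!\left(\frac{n^\omega\,\log(g_0/\varepsilon)}{s\,\log(2\kappa/\eta)}\right)$$

*with an absolute constant.*

**Proof:** Let $\gamma\in(\varepsilon,g_0]$, and let $w^j$ be the first iterate with gap at most $\gamma$. If $j=0$, its gap equals $\gamma$. Otherwise the segment that ends at $w^j$ contains a point with gap exactly $\gamma$, and lemma 5.2 gives $g(w^j)\ge\beta\gamma$. Thus (5.1) holds and proposition 5.1 applies. □

For algorithms that do not take very long steps, degeneracy is not needed.

**Theorem 5.4:** *Let $(P)$ be any problem with generic $Q$ and $W\ne\emptyset$ whose Kuhn-Tucker conditions have a unique solution $(x^*,y^*,z^*)$. Assume $x^*+z^*>0$. Then there is $g_0>0$ such that the following holds for $0<\varepsilon<g_0$. Every run with storage $sn^2$, $1\le s\le n^{1/5}/3000$, that satisfies*

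$$g(w^0)\ge g_0,\qquad g(w^K)\le\varepsilon,\qquad g(w^{j+1})\ge\beta g(w^j)\ \text{ for all }j<K$$

*has cost at least (5.2).*

**Proof:** Fix $\tilde w\in W$. For $w\in W$ we have $(x-\tilde x)^T(z-\tilde z)=(x-\tilde x)^TQ(x-\tilde x)\ge0$, and hence

$$x^T\tilde z+\tilde x^Tz\le g(w)+g(\tilde w).$$

So $x$ and $z$ stay bounded as $g(w)\to0$. The same holds for $y$, because $A$ has full row rank. Every limit point satisfies the Kuhn-Tucker conditions, so $w$ tends to $(x^*,y^*,z^*)$. Therefore $(P)$ is settled below some $g_0$, with $a_i=x_i^*+z_i^*$. The condition on the steps implies (5.1), and proposition 5.1 applies. □

The algorithm of [18] satisfies the step condition of theorem 5.4.

Finally we turn to integer data. An integer matrix is not generic, so an assumption on the updating routine is needed. Call the routine *oblivious* if its instructions are determined by the scalings alone and make the inverses available for every positive definite $Q$. The updates of $(Q+D)^{-1}$ in [18] are oblivious, and so are their block versions with fast matrix multiplication.

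**Corollary 5.5:** *Let $\ell\ge2$ be an integer. Take $(P_Q)$ with $Q=I$ and multiply $c$ by $2^\ell$, so that its size in the sense of [18] is $L=\ell+\log_2n$. Consider a run from gap at least $1$ to gap at most $2^{-2L}$. Suppose that its scalings have algebraic entries and that its inverses come from an oblivious routine with storage $sn^2$, $1\le s\le n^{1/5}/3000$. Then the routine has cost at least (5.2) with $T=\lfloor2L/\log_2\Gamma\rfloor$. For fixed $s,\eta,\kappa$ and large $n$, this is $\Omega(n^\omega L)$.*

**Proof:** Dividing $x$ and $z$ by $2^\ell$ gives a run on $(P_I)$ with the same scalings. Take $g_0=4^{-\ell}$ and $\varepsilon=4^{-\ell}2^{-2L}$. Condition (5.1) holds as in the proof of theorem 5.3. The first part of proposition 5.1 then provides $T$ scalings that differ pairwise in at least $n/2$ positions.

Execute the same instructions with a generic positive definite matrix in place of $I$. The cost is unchanged, and theorem 4.5 bounds it as in proposition 5.1. □

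## 6. Remarks

(1) The exponent $\omega$ is the true exponent of requirement (b) in definition 3.1. A step of the algorithm of [18] changes the vector $(\ln(z_i/x_i))_i$ by at most $0.8$ in Euclidean norm. In $\sqrt n/10$ steps, therefore, fewer than $n/8$ of the ratios change by more than a factor 2. Inverting from scratch at these intervals meets (b) with $O(n^2)$ storage and $O(n^{\omega+\delta})$ operations per halving of the gap, for any $\delta>0$.

(2) Some bound on the storage is necessary unless $\omega=2$. For the iterates of [18] on $(P_Q)$ with gap at most $1/8$, one can satisfy (3.1) with an absolute constant $\kappa$ and $D=tI$, where $t$ is a power of two. The determinant of $Q+tI$ and the entries of its adjugate are polynomials in $t$ of degree at most $n$. Store their $O(n^3)$ coefficients and evaluate them at $n$ values of $t$ at a time by fast multipoint evaluation. In a long run, each inverse then costs $n^{2+o(1)}$ operations.

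(3) In [18], a change of $r$ diagonal entries costs $O(n^2r)$ operations. The Woodbury formula reduces this essentially to the product of an $n\times r$ and an $r\times n$ matrix. Theorem 4.5 shows that this exponent is optimal on average for generic $Q$ and $O(n^2)$ storage, when $r$ satisfies (4.3) and the scalings are pairwise $r$ positions apart.

(4) The proof depends on the exactness of the inverse and on a generic Hessian. It does not cover methods that keep only a Cholesky factor or an approximate inverse. Nor does it cover routines specialized to LP, where $Q=0$ and the work lies in inverting $AD^{-1}A^T$. We do not know whether the same bound holds in these cases.

## References

[1] K. Abrahamson, Time-space tradeoffs for algebraic problems on general sequential machines, *J. Comput. System Sci.* 43 (1991).

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018).

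[3] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, *STOC* (2022).

[4] K. M. Anstreicher, Linear programming in $O([n^3/\ln n]L)$ operations, *SIAM J. Optim.* 9 (1999).

[5] D. Bini, Relations between exact and approximate bilinear algorithms. Applications, *Calcolo* 17 (1980).

[6] A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer (1991).

[7] J. van den Brand, A deterministic linear program solver in current matrix multiplication time, *SODA* (2020).

[8] J. van den Brand, D. Nanongkai and T. Saranurak, Dynamic matrix inverse: improved algorithms and matching conditional lower bounds, *FOCS* (2019).

[9] M. Brešar and P. Šemrl, On locally linearly dependent operators and derivations, *Trans. Amer. Math. Soc.* 351 (1999).

[10] P. Bürgisser, M. Clausen and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer (1997).

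[11] P. Bürgisser, M. Karpinski and T. Lickteig, Some computational problems of linear algebra as hard as matrix multiplication, *Comput. Complexity* 1 (1991).

[12] M. B. Cohen, Y. T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, *J. ACM* 68 (2021).

[13] G. S. Frandsen, J. P. Hansen and P. B. Miltersen, Lower bounds for dynamic algebraic problems, *Inform. and Comput.* 171 (2001).

[14] Y. Gu, Z. Song and L. Zhang, Faster algorithms for structured linear and kernel support vector machines, arXiv:2307.07735.

[15] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984).

[16] M. Kaul and L. A. Végh, Markov decision processes have exponential straight line complexity, arXiv:2612.34243.

[17] J. M. Landsberg and M. Michałek, On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry, *SIAM J. Appl. Algebra Geom.* 1 (2017).

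[18] R. C. Monteiro and I. Adler, An $O(n^3L)$ interior point algorithm for convex quadratic programming, University of California, Berkeley (1987).

[19] R. D. C. Monteiro and S. J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, *Comput. Optim. Appl.* 3 (1994).

[20] V. Strassen, Vermeidung von Divisionen, *J. Reine Angew. Math.* 264 (1973).
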